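\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{obs}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\letkp}{\ensuremath{LET_K^+}}
\newcommand{\For}{\mathit{For}(\Sigma)}
\newcommand{\cc}{{\circ}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TR}{\mathit{TR}}
\newcommand{\vT}{\mathsf{T}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vF}{\mathsf{F}}
\newcommand{\vn}{\mathsf{n}}

\title{Paradefinite probabilities without normal forms:\\
A short completeness proof for \letkp\ over finitely many variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borja Macías, Coniglio and Hernández-Tello defined one-, three- and six-dimensional probability functions for the six-valued logic \letkp\ over a finite set of variables. They proved that the three axiom systems are intertranslatable, and that each is sound and complete for probability models based on twist structures. In this paper we give a short proof of the whole theorem. The representing measure is read off a longest chain of formulas and checked by one telescoping sum, without normal forms, state descriptions or classical negation. The higher-dimensional cases and the translations then follow from the injectivity of two projections. The only result we import is the adequacy of the six-valued matrix for \letkp, which the original proof also uses.
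\end{abstract}

\section{Introduction}

In the tradition of Carnap~\cite{carnap}, probabilities are attached to sentences, and one has to show that they come from a measure on a space of states. For classical logic with finitely many variables, the standard argument describes each state by a conjunction of literals, gives the state the probability of its description, and puts every sentence in disjunctive normal form (see~\cite[Chapter~2]{parisbook}).

The same question arises for other logics, to which Weatherson~\cite{weatherson} adapted the axioms of probability. For the Belnap--Dunn logic $FDE$, which is \emph{paradefinite} (both paraconsistent and paracomplete), Klein, Majer and Rafiee Rad~\cite{klein} proved completeness for one- and four-dimensional probabilities. They build the measure by downward induction on sets of literals, and verify it on normal forms. B\'ilkov\'a et al.~\cite[Theorem~3.4]{bilkova} gave another proof of the one-dimensional case, passing through irredundant normal forms to a lattice of upper sets.

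The Logic of Evidence and Truth \letkp\ of Coniglio and Rodrigues~\cite{CR} adds to $FDE$ an implication and a reliability operator $\cc$. Borja Macías, Coniglio and Hernández-Tello~\cite{BCH} axiomatized three classes $\PP_1$, $\PP_3$ and $\PP_6$ of probability functions for it, over a finite set of variables. Their main theorem says that explicit translations put these classes in bijection, and that each class consists exactly of the functions induced by probability models \cite[Corollaries~1--3 and~6--8]{BCH}. Their proof has two parts. The first checks, axiom by axiom, that the translations are well defined, and that they respect models (Lemmas~1--7 there). The second carries out the standard argument: it encodes the six truth values with a defined classical negation, proves a normal form theorem, and constructs a valuation and a measure (Lemmas~8--11 there).

We shorten both parts. For the second, we never find a formula that describes a given state. We take any longest chain of formulas from $\bot$ to $\top$, and use the increments of the probability along it as masses. For the first, we reverse the order of the argument. We check only that the projections of $\PP_3$ and $\PP_6$ to $\PP_1$ are well defined and injective. Once every member of $\PP_1$ has a model, that model supplies the inverse translations. Thus the nine axioms of $\PP_6$ never have to be derived syntactically from those of $\PP_1$ or $\PP_3$.

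The ingredients have precedents. Studying a modular function through its increments along a maximal chain is classical in lattice theory (Birkhoff~\cite[Chapter~X]{birkhoff}), and the same increments occur in Edmonds' greedy algorithm~\cite{edmonds}. The one-dimensional statement also falls under a general theorem of Paris~\cite{paris} on logics with standard conjunction and disjunction, which has its roots in work of Choquet~\cite{choquet}. We invoke none of these results. The statewise valuations of Section~\ref{sec:models} and the identities of Lemma~\ref{lem:inj} occur in~\cite{BCH}, the latter following~\cite{klein}, and we prove what we need about them. What is offered here is the resulting proof, not a new theorem about \letkp\ or about lattices.

Sections~\ref{sec:logic} and~\ref{sec:models} recall the logic and its twist models. Section~\ref{sec:prob} defines the probability functions and proves injectivity and soundness. Section~\ref{sec:compl} gives the chain argument and deduces the main theorem, Corollary~\ref{cor:main}. Section~\ref{sec:final} shows that the proof also covers a fragment in which state descriptions are unavailable.

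\section{The logic \letkp}\label{sec:logic}

Throughout, $V$ is a finite non-empty set of variables, and $\For$ is the algebra of formulas over $V$ in the signature $\Sigma=\{\land,\lor,\to,\neg,\cc\}$. We write $\vdash$ for derivability in the natural deduction system for \letkp\ of~\cite{CR}. Its rules will not be needed, since we use it only through its semantics.

\begin{definition}\label{def:twist}
\textbf{(Twist structure)}
Let $\mathcal B=\langle B,\sqcap,\sqcup,{\sim},0,1\rangle$ be a Boolean algebra. The algebra $T_{\mathcal B}$ consists of the triples $z\in B^3$ with $z_3\le z_1\sqcup z_2$ and $z_1\sqcap z_2\sqcap z_3=0$. With $z^T=z_1\sqcap z_3$ and $z^F=z_2\sqcap z_3$, its operations are
\begin{align*}
z\land w&=\bigl(z_1\sqcap w_1,\ z_2\sqcup w_2,\ (z^T\sqcap w^T)\sqcup z^F\sqcup w^F\bigr), &\neg z&=(z_2,z_1,z_3),\\
z\lor w&=\bigl(z_1\sqcup w_1,\ z_2\sqcap w_2,\ (z^F\sqcap w^F)\sqcup z^T\sqcup w^T\bigr), &\cc z&=(z_3,{\sim}z_3,1),\\
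z\to w&=\bigl({\sim}z_1\sqcup w_1,\ z_1\sqcap w_2,\ (z_1\sqcap w^F)\sqcup z^F\sqcup w^T\bigr).
\end{align*}
\end{definition}

The two-element Boolean algebra yields the algebra $\mathbf 6$ of truth values
\[
\vT=(1,0,1),\quad \vt=(1,0,0),\quad \vb=(1,1,0),\quad
\vf=(0,1,0),\quad \vF=(0,1,1),\quad \vn=(0,0,0).
\]
A \emph{six-valued valuation} is a homomorphism $\For\to\mathbf 6$. It \emph{designates} $\varphi$ if the value of $\varphi$ has first coordinate $1$, that is, if it is $\vT$, $\vt$ or $\vb$. Our one imported result is the following.

\begin{proposition}[Coniglio and Rodrigues~\cite{CR}]\label{prop:CR}
$\Gamma\vdash\varphi$ if and only if every six-valued valuation that designates all members of $\Gamma$ designates $\varphi$.\footnote{In~\cite{CR} there are denumerably many variables. The statement for $V$ follows by substituting a member of $V$ for every variable outside $V$ in a derivation.}
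\end{proposition}

Table~\ref{tab} lists some values computed from Definition~\ref{def:twist}. We fix $q\in V$ and put $\top=\cc\cc q$ and $\bot=q\land\neg q\land\cc q$.

\begin{table}[ht]
\[
\begin{array}{c|cccccc|l}
z&\vT&\vt&\vb&\vf&\vF&\vn&\text{axioms}\\ \hline
\cc\cc z&\vT&\vT&\vT&\vT&\vT&\vT&\text{Ax3.1, Ax6.1}\\
z\land\neg z\land\cc z&\vF&\vF&\vF&\vF&\vF&\vF&\text{Ax3.2, Ax6.2}\\
z\land\cc z&\vT&\vF&\vF&\vF&\vF&\vF&\text{Ax6.4}\\
\neg z&\vF&\vf&\vb&\vt&\vT&\vn&\text{Ax6.5}\\
z\land\neg z&\vF&\vf&\vb&\vf&\vF&\vn&\text{Ax6.6}\\
\cc z&\vT&\vF&\vF&\vF&\vT&\vF&\text{Ax6.7}
\end{array}
\]
\caption{Six unary terms on $\mathbf 6$. The last column is used in Proposition~\ref{prop:sound}.}\label{tab}
\end{table}

\section{Twist Models}\label{sec:models}

\begin{definition}
\textbf{(Twist model and regions)}
A twist model is a pair $\langle X,v\rangle$, where $X$ is a non-empty set of states and $v=(v_1,v_2,v_3)$ is a homomorphism from $\For$ to the twist structure $T_{2^X}$ over the power set of $X$. We write $|\varphi|=v_1(\varphi)$. If $v(\varphi)=(A_1,A_2,A_3)$, the regions of $\varphi$ are
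\begin{align*}
B^\circ_\varphi&=A_1\cap A_3,& B_\varphi&=A_1\setminus(A_2\cup A_3),& C_\varphi&=A_1\cap A_2,\\
D_\varphi&=A_2\setminus(A_1\cup A_3),& D^\circ_\varphi&=A_2\cap A_3,& U_\varphi&=X\setminus(A_1\cup A_2).
\end{align*}
\end{definition}

\begin{obs}\label{obs:power}
Identify subsets of $X$ with their characteristic functions. The conditions and operations of Definition~\ref{def:twist} are then computed state by state, so $T_{2^X}$ is the direct power $\mathbf 6^X$. Hence a twist model on $X$ is the same thing as a family $(v_x)_{x\in X}$ of six-valued valuations. The regions of $\varphi$, in the order listed, are the sets where $v_x(\varphi)$ equals $\vT,\vt,\vb,\vf,\vF,\vn$. In particular they partition $X$, and $|\varphi|$ is the union of the first three.
\end{obs}

By Definition~\ref{def:twist}, Table~\ref{tab} and Proposition~\ref{prop:CR}, every twist model satisfies
\begin{equation}\label{eq:ext}
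|\varphi\land\psi|=|\varphi|\cap|\psi|,\qquad
|\varphi\lor\psi|=|\varphi|\cup|\psi|,\qquad
|\bot|=\emptyset,\qquad |\top|=X,
\end{equation}
\begin{equation}\label{eq:mono}
\varphi\vdash\psi\quad\text{implies}\quad|\varphi|\subseteq|\psi|.
\end{equation}

\begin{definition}
\textbf{(Canonical twist model)}
The canonical twist model has all the six-valued valuations as its states, with $v_x=x$.
\end{definition}

This model is finite because $V$ is. By Proposition~\ref{prop:CR}, it also satisfies the converse of~\eqref{eq:mono}.

\section{Probability functions using \letkp}\label{sec:prob}

\subsection{Syntactical definition}

The axioms and their numbering are those of~\cite{BCH}, and are required for all formulas $\varphi,\psi$. Call $p:\For\to\mathbb R$ \emph{monotone} if $\varphi\vdash\psi$ implies $p(\varphi)\le p(\psi)$, and \emph{modular} if
\[
p(\varphi)+p(\psi)=p(\varphi\land\psi)+p(\varphi\lor\psi).
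\]

\begin{definition}
\textbf{(Probability function)}
$\PP_1$ is the class of functions $p:\For\to[0,1]$ such that:
\begin{description}\itemsep0pt
\item[(Ax1.1)] $p(\varphi)=1$ whenever $\vdash\varphi$.
\item[(Ax1.2)] $p(\varphi)=0$ whenever every formula is derivable from $\varphi$.
\item[(Ax1.3), (Ax1.4)] $p$ is monotone and modular.
\end{description}
\end{definition}

\begin{definition}
\textbf{(Twist probability function)}
$\PP_3$ is the class of functions $\widetilde p=(\widetilde p_1,\widetilde p_2,\widetilde p_3):\For\to[0,1]^3$ such that:
\begin{description}\itemsep0pt
\item[(Ax3.1), (Ax3.2)] $\widetilde p_1(\cc\cc\varphi)=1$ and $\widetilde p_1(\varphi\land\neg\varphi\land\cc\varphi)=0$.
\item[(Ax3.3), (Ax3.4)] $\widetilde p_1(\neg\varphi)=\widetilde p_2(\varphi)$ and $\widetilde p_1(\cc\varphi)=\widetilde p_3(\varphi)$.
\item[(Ax3.5), (Ax3.6)] $\widetilde p_1$ is monotone and modular.
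\end{description}
The projection of $\widetilde p$ is $\TR_3^1(\widetilde p)=\widetilde p_1$.
\end{definition}

\begin{definition}
\textbf{(6-valued probability function)}
For $\widehat p:\For\to[0,1]^6$, write $\widehat p(\varphi)=(b^\circ_\varphi,b_\varphi,c_\varphi,d_\varphi,d^\circ_\varphi,u_\varphi)$ and $s(\varphi)=b^\circ_\varphi+b_\varphi+c_\varphi$. Then $\PP_6$ is the class of those $\widehat p$ such that:
\begin{description}\itemsep0pt
\item[(Ax6.1), (Ax6.2)] $b^\circ_{\cc\cc\varphi}=1$ and $d^\circ_{\varphi\land\neg\varphi\land\cc\varphi}=1$.
\item[(Ax6.3)] $b^\circ_\varphi+b_\varphi+c_\varphi+d_\varphi+d^\circ_\varphi+u_\varphi=1$.
\item[(Ax6.4)] $s(\varphi\land\cc\varphi)=b^\circ_\varphi$.
\item[(Ax6.5)] $b^\circ_{\neg\varphi}=d^\circ_\varphi$, \ $b_{\neg\varphi}=d_\varphi$, \ $c_{\neg\varphi}=c_\varphi$.
\item[(Ax6.6)] $b^\circ_{\varphi\land\neg\varphi}=0$, \ $b_{\varphi\land\neg\varphi}=0$, \ $c_{\varphi\land\neg\varphi}=c_\varphi$.
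\item[(Ax6.7)] $b^\circ_{\cc\varphi}=b^\circ_\varphi+d^\circ_\varphi$, \ $b_{\cc\varphi}=0$, \ $c_{\cc\varphi}=0$.
\item[(Ax6.8), (Ax6.9)] $s$ is monotone and modular.
\end{description}
The projection of $\widehat p$ is $\TR_6^1(\widehat p)=s$.
\end{definition}

\begin{lemma}\label{lem:inj}
The projections $\TR_3^1$ and $\TR_6^1$ map $\PP_3$ and $\PP_6$ injectively into $\PP_1$. Explicitly, a function with projection $p$ is given, in the respective cases, by
\begin{equation}\label{eq:three}
\widetilde p(\varphi)=\bigl(p(\varphi),\,p(\neg\varphi),\,p(\cc\varphi)\bigr)
\end{equation}
and by
\begin{equation}\label{eq:six}
\begin{aligned}
b^\circ_\varphi&=p(\varphi\land\cc\varphi),\qquad&
b_\varphi&=p(\varphi)-b^\circ_\varphi-c_\varphi,\qquad&
c_\varphi&=p(\varphi\land\neg\varphi),\\
d^\circ_\varphi&=p(\neg\varphi\land\cc\varphi),&
d_\varphi&=p(\neg\varphi)-d^\circ_\varphi-c_\varphi,&
u_\varphi&=1-p(\varphi\lor\neg\varphi).
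\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The projection $p$ is monotone and modular by definition. By Ax3.1--3.2, or by Ax6.1--6.3, it takes values in $[0,1]$ with $p(\top)=1$ and $p(\bot)=0$. Monotonicity then gives Ax1.1 and Ax1.2, whose hypotheses imply $\top\vdash\varphi$ and $\varphi\vdash\bot$, respectively. So $p\in\PP_1$.

Equation~\eqref{eq:three} restates Ax3.3--3.4. In~\eqref{eq:six}, the formula for $b^\circ_\varphi$ is Ax6.4, and the one for $b_\varphi$ is the definition of $p$. Those for $c_\varphi$ and $d_\varphi$ come from adding the three equations of Ax6.6 and of Ax6.5, respectively. Next,
$d^\circ_\varphi=b^\circ_{\neg\varphi}=p(\neg\varphi\land\cc\neg\varphi)=p(\neg\varphi\land\cc\varphi)$,
the last two formulas being interderivable since $\cc\neg z=\cc z$ in $\mathbf 6$. Finally, Ax6.3 and modularity give
$1-u_\varphi=p(\varphi)+p(\neg\varphi)-c_\varphi=p(\varphi\lor\neg\varphi)$.
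\end{proof}

\subsection{Semantical definition}

\begin{definition}
\textbf{(Probability model and induced functions)}
A probability model $\langle X,\mu,v\rangle$ is a twist model $\langle X,v\rangle$ with a probability measure $\mu$ on $2^X$. It induces the functions
\begin{gather*}
p_\mu(\varphi)=\mu(|\varphi|),\qquad
\widetilde p_\mu(\varphi)=\bigl(\mu(v_1(\varphi)),\mu(v_2(\varphi)),\mu(v_3(\varphi))\bigr),\\
\widehat p_\mu(\varphi)=\bigl(\mu(B^\circ_\varphi),\mu(B_\varphi),\mu(C_\varphi),\mu(D_\varphi),\mu(D^\circ_\varphi),\mu(U_\varphi)\bigr).
\end{gather*}
\end{definition}

\begin{proposition}\label{prop:sound}
In every probability model, $\widetilde p_\mu\in\PP_3$ and $\widehat p_\mu\in\PP_6$. Both have projection $p_\mu$, and $p_\mu\in\PP_1$.
\end{proposition}

\begin{proof}
By Observation~\ref{obs:power}, both projections equal $p_\mu$, which is monotone and modular by~\eqref{eq:ext} and~\eqref{eq:mono}. Ax3.3--3.4 hold because $v_1(\neg\varphi)=v_2(\varphi)$ and $v_1(\cc\varphi)=v_3(\varphi)$.

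The vector $\widehat p_\mu(\varphi)$ is the distribution of the random truth value $x\mapsto v_x(\varphi)$. This gives Ax6.3. It also shows that, for a term $g$ of Table~\ref{tab}, the probability that $g(\varphi)$ has value $w$ is the probability that $\varphi$ has a value in $g^{-1}(w)$. Each remaining axiom of $\PP_3$ and $\PP_6$ is therefore read off the row that bears its name. For instance, $z\land\neg z$ is never $\vT$, is never $\vt$, and is $\vb$ exactly when $z=\vb$; this is Ax6.6. Lastly, $p_\mu\in\PP_1$ by Lemma~\ref{lem:inj}.
\end{proof}

\section{Completeness}\label{sec:compl}

It remains to find a measure for a given $p\in\PP_1$.

\begin{proposition}\label{prop:chain}
For every $p\in\PP_1$ there is a probability measure $\mu$ on the canonical twist model such that $p=p_\mu$.
\end{proposition}

\begin{proof}
By monotonicity and the converse of~\eqref{eq:mono}, $|\varphi|\subseteq|\psi|$ implies $p(\varphi)\le p(\psi)$. In particular, $p(\varphi)$ depends only on $|\varphi|$. Since $X$ is finite, we can choose formulas $\theta_0=\bot,\theta_1,\dots,\theta_n=\top$ with
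\[
\emptyset=|\theta_0|\subsetneq|\theta_1|\subsetneq\dots\subsetneq|\theta_n|=X
\]
and $n$ as large as possible. For $1\le i\le n$, pick a state $x_i\in|\theta_i|\setminus|\theta_{i-1}|$ and give it the mass
\[
m_i=p(\theta_i)-p(\theta_{i-1}).
\]
The masses are non-negative and add up to $p(\top)-p(\bot)=1$. So $\mu(A)=\sum_{i:\,x_i\in A}m_i$ is a probability measure.

Fix $\varphi$ and put $\gamma_i=(\varphi\land\theta_i)\lor\theta_{i-1}$. The set $|\gamma_i|$ lies between $|\theta_{i-1}|$ and $|\theta_i|$, so it equals one of them, by the maximality of $n$. It contains $x_i$ exactly when $|\varphi|$ does. Thus $|\gamma_i|=|\theta_i|$ if $x_i\in|\varphi|$, and $|\gamma_i|=|\theta_{i-1}|$ otherwise. Now apply modularity to $\varphi\land\theta_i$ and $\theta_{i-1}$, whose conjunction has the same extension as $\varphi\land\theta_{i-1}$:
\[
p(\varphi\land\theta_i)-p(\varphi\land\theta_{i-1})
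=p(\gamma_i)-p(\theta_{i-1})
=\begin{cases}m_i&\text{if }x_i\in|\varphi|,\\ 0&\text{otherwise.}\end{cases}
\]
Sum over $i$. The left side telescopes to $p(\varphi\land\top)-p(\varphi\land\bot)=p(\varphi)$, and the right side gives $\mu(|\varphi|)$.
\end{proof}

The main theorem of~\cite{BCH} now follows.

\begin{corollary}\label{cor:main}
\textbf{(Soundness, completeness and equivalence)}
Let $V$ be finite and non-empty.
\begin{enumerate}
\item $\PP_1$, $\PP_3$ and $\PP_6$ are exactly the classes of functions $p_\mu$, $\widetilde p_\mu$ and $\widehat p_\mu$ induced by probability models. Measures on the canonical twist model suffice.
\item The projections $\TR_3^1$ and $\TR_6^1$ are bijections onto $\PP_1$. Their inverses $\TR_1^3$ and $\TR_1^6$ are given by~\eqref{eq:three} and~\eqref{eq:six}.
\item The maps $\TR_3^6=\TR_1^6\circ\TR_3^1$ and $\TR_6^3=\TR_1^3\circ\TR_6^1$ are mutually inverse bijections between $\PP_3$ and $\PP_6$. The first is given by~\eqref{eq:six} with $p=\widetilde p_1$, and the second by
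\[
[\TR_6^3(\widehat p)](\varphi)=\bigl(b^\circ_\varphi+b_\varphi+c_\varphi,\ d^\circ_\varphi+d_\varphi+c_\varphi,\ b^\circ_\varphi+d^\circ_\varphi\bigr).
\]
\item All six translations send a function induced by a probability model to a function induced by the same model.
\end{enumerate}
\end{corollary}

\begin{proof}
Induced functions satisfy the axioms by Proposition~\ref{prop:sound}, and the converse for $\PP_1$ is Proposition~\ref{prop:chain}. Given $\widehat p\in\PP_6$, its projection is in $\PP_1$, so it equals $p_\mu$ for some measure $\mu$ on the canonical model. Then $\widehat p$ and $\widehat p_\mu$ are members of $\PP_6$ with the same projection, and $\widehat p=\widehat p_\mu$ by Lemma~\ref{lem:inj}. The same argument applies to $\PP_3$. This proves item~1.

Every member of $\PP_1$ is some $p_\mu$, which is the projection of $\widetilde p_\mu$ and of $\widehat p_\mu$. So the projections are onto, and Lemma~\ref{lem:inj} gives item~2. Item~3 follows by composition, its displayed formula being~\eqref{eq:three} evaluated with Ax6.5 and Ax6.7. Item~4 holds for the projections by Proposition~\ref{prop:sound}, and hence for their inverses and composites.
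\end{proof}

\section{Final Remarks}\label{sec:final}

The standard argument, followed in~\cite[Lemmas~8 and~9]{BCH}, rests on the fact that every set of canonical states is the extension of a formula. The chain argument needs only that the extensions form a finite lattice of sets. The following observation shows that this requirement is strictly weaker.

\begin{obs}
Delete $\to$ from $\Sigma$, keep $V$ finite and non-empty, and let $\vdash$ be the six-valued consequence relation on the remaining formulas. This is the logic $LET_F^+$ of~\cite{CR}. Corollary~\ref{cor:main} holds for it, although some canonical state has no formula whose extension is that state alone.
\end{obs}

\begin{proof}
No axiom or proof above mentions $\to$, which gives the first claim. For the second, write $z\preceq w$ in $\mathbf 6$ when $z_1\le w_1$, $z_2\le w_2$ and $z_3=w_3$. In that case either $z_3=w_3=0$ or $z=w$, so $z^T=w^T$ and $z^F=w^F$. By Definition~\ref{def:twist}, the operations $\land,\lor,\neg,\cc$ therefore preserve $\preceq$. Since $\vn\preceq\vt$, a formula that is designated when all variables have value $\vn$ is also designated when all have value $\vt$.
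\end{proof}

The finiteness of $V$, assumed in~\cite{BCH} as well, was used only to obtain a longest chain. We have not revisited the separate results of~\cite{BCH} on Jeffrey updating. Where they appeal to completeness, Corollary~\ref{cor:main} supplies the statement they need.

\end{document}
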